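\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}

\title{Exact and asymptotically optimal strategies\\ for Ising growth from many seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a structure grows from several seeds, a controller must decide where each
new particle is most useful. We study this question for the zero-temperature
Ising model on the $N\times N$ torus, where a controller flips one spin per
epoch in order to reach the all-plus state. The optimal policy was known for
one rectangle and for two stripes. We find the exact value and all optimal
actions for any number of stripes and droplets, provided that there is a stripe
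and every droplet has length at least three parallel to it. We also solve the
case of one stripe and one arbitrary droplet. For at most three seeds of any
kind, we determine the minimal expected number of epochs up to an absolute
additive constant. For $k$ arbitrary seeds, we show that it is within
$18\sqrt{kN}$ of the optimum of a deterministic growth problem.
\end{abstract}

\section{Introduction}

Crystals and microbial colonies are often grown from nuclei placed on a
substrate, and their growth can be assisted by local interventions. Several
nuclei compete for these interventions. One may advance a flat front, enlarge
a compact cluster, or bring two clusters together so that the dynamics fills
the space around them. Markov decision processes (MDPs) \cite{Puterman} allow
such choices to be compared precisely.

A basic example is the two-dimensional Ising model in a small positive field,
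whose rectangular droplets are familiar from metastability theory \cite{NS}.
At zero temperature the Metropolis dynamics stops in local minima of the
energy. These consist of rectangular \emph{droplets} and of \emph{stripes}
winding around the torus. At each epoch a controller flips one spin and waits
for the next local minimum. The reward for reaching the all-plus state is
discounted by a factor $\lambda$ per epoch.

De Jongh, Boucherie and van Lieshout \cite{JBL} introduced this problem and
solved it for a single rectangle. They found that a droplet should mostly be
grown diagonally, and that the best way to grow a stripe changes at
$\lambda_c=15/17$. Baldassarri and de Jongh \cite{BJ} treated a single cluster
under Kawasaki dynamics. The closest work to ours is that of de Jongh, Spitoni
and Cirillo \cite{JSC} on two seeds. Their main theorem
\cite[Theorem~3]{JSC} gives the optimal policies of an auxiliary MDP for two
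stripes. For the stripe--droplet and droplet--droplet regimes they compare a
few candidate policies by simulation and leave optimality open.

The present paper allows any number of seeds, and allows the controller to
flip any spin. The precision of the answer depends on the regime.

Suppose first that there is a stripe, say a vertical one, and that every
droplet has height at least three. Theorem~\ref{t:stripe} shows that the
optimal value is an explicit product over the runs of empty columns, and it
lists all optimal actions for every $\lambda$. The two-stripe theorem of
\cite{JSC} is a special case. Theorem~\ref{t:thin} treats one stripe with one
droplet of height two, and so completes the exact solution of the
stripe--droplet regime.

For at most three seeds, with or without a stripe, Theorem~\ref{t:three} gives
the optimal value up to factors depending only on $\lambda$, and the minimal
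expected hitting time up to an absolute constant. For two $3\times3$ droplets
with no row or column in common, this time is
\[
\tfrac94N+\tfrac38\sqrt{N/\pi}+O(1).
\]
Diagonal growth attains it, as the simulations of \cite{JSC} suggest. The
formula of Theorem~\ref{t:three} fails for four seeds.

For $k$ arbitrary seeds, Theorem~\ref{t:general} identifies the minimal
expected hitting time, up to $18\sqrt{kN}$, with the least cost of a
deterministic sequence of enlargements of rectangles. The error is $o(N)$
whenever $k=o(N)$.

The proofs compare a configuration with simpler ones that contain it, by means
of the standard monotone coupling \cite{Liggett}. The transition probabilities
near an isolated rectangle and the optimal policy for a single stripe are due
to \cite{JBL}. We derive them again because we need to know in which
surroundings they remain valid. The merging of rectangles in the last part is
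borrowed from bootstrap percolation \cite{AL}.

Section~\ref{s:model} sets up the model. Sections~\ref{s:stripe},
\ref{s:three} and~\ref{s:general} treat the three regimes in turn, and
Section~\ref{s:conc} records what remains open.

\section{The model}\label{s:model}

\subsection{The zero-temperature dynamics}

Let $\Lambda=(\mathbb Z/N\mathbb Z)^2$, $N\ge5$, with graph distance $\delta$.
We identify a configuration with its set of plus sites, so that $\Lambda$ is
the all-plus state. For a field $h\in(0,1)$, a step of the zero-temperature
Metropolis dynamics picks a uniform site and \emph{updates} it: the site
becomes plus if it has at least two plus neighbors, and minus otherwise. A
site is \emph{susceptible} if its update would flip it. A configuration
without susceptible sites is \emph{robust}. Every flip lowers the energy, so
the dynamics started from $\eta$ ends in a random robust configuration
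$\cR(\eta)$.

A \emph{rectangle} $A=I\times J$ is a product of nonempty arcs of
$\mathbb Z/N\mathbb Z$, the whole circle being allowed. Its width and height
form the vector $\dim A=(|I|,|J|)$. A \emph{droplet} has both sides in
$\{2,\dots,N-2\}$. A \emph{stripe} has one side $N$ and the other in
$\{1,\dots,N-2\}$. The robust configurations other than $\emptyset$ and
$\Lambda$ are exactly the unions of droplets and stripes at mutual distances
greater than $2$; see \cite[Section~2.1]{JSC}. The \emph{seeds} are the
components of the initial robust configuration.

We couple all initial conditions by updating the same sites. The update rule
is increasing, so $\eta\subseteq\eta'$ implies
$\cR(\eta)\subseteq\cR(\eta')$. In particular, a configuration contained in a
robust one stays inside it. Also, a set of plus sites each having two
neighbors in the set stays plus forever. We call such sites \emph{permanent}.

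If $1\le\delta(x,A)\le2$, let $A_x$ be a rectangle obtained by adding to $A$
the one or two rows or columns needed to reach $x$. We call $x$
\emph{diagonal} to $A$ if one row and one column are needed. Let
$\zeta=(\zeta_1,\zeta_2)$ be a random vector with
\begin{equation}\label{e:zeta}
\PP(\zeta=(0,0))=\tfrac49,\qquad
\PP(\zeta=(1,0))=\PP(\zeta=(0,1))=\tfrac19,\qquad
\PP(\zeta=(1,1))=\tfrac13 .
\end{equation}

\begin{lem}\label{l:basic}
Let $\sigma\neq\emptyset$ be robust, let $A$ be a component of $\sigma$, let
$x\notin\sigma$, and put $\sigma'=\cR(\sigma\cup\{x\})$.
\begin{itemize}
\item[i)] We have $\sigma\subseteq\sigma'\subseteq\eta$ for every robust
$\eta\supseteq\sigma\cup\{x\}$. If $\delta(x,\sigma)>2$, then $\sigma'=\sigma$.
\item[ii)] Every component of $\sigma'$ contains a component of $\sigma$.
\item[iii)] If $\delta(x,A)=1$, then $\PP(A_x\subseteq\sigma')\ge1/2$. The
bound improves to $2/3$ if the neighbor of $x$ in $A$ is not a corner of a
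droplet.
\item[iv)] If $x$ is diagonal to $A$, there is a random rectangle $A'$ with
$A\subseteq A'\subseteq A_x\cap\sigma'$ such that $\dim A'-\dim A$ has law
\eqref{e:zeta}. If $\sigma\cup A_x$ is robust and has $A_x$ as a component,
then $\sigma'=\sigma\cup A'$.
\end{itemize}
\end{lem}

\begin{proof}
i) The inclusions follow from the coupling. If $\delta(x,\sigma)>2$, then $x$
is the only susceptible site.

ii) At all times, every plus component meets $\sigma$, except possibly the
singleton $\{x\}$. Indeed, a site that turns minus lies outside $\sigma$ and
has at most one plus neighbor, so it disconnects nothing. A site that turns
plus has a plus neighbor other than $x$. Finally, $\sigma'$ has no singleton
component.

iii) The site $x$ has one or two neighbors $x'$ along the same side of $A$. If
one of them is updated before $x$, then $x$ and $x'$ become permanent. The
component of $\sigma'$ containing $A\cup\{x\}$ is a rectangle, so it contains
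$A_x$.

iv) Hold all spins outside $A_x$ at minus. The resulting process lies below
the true one. Under the last hypothesis, i) shows that the two agree on $A_x$.
Let the corner of $A$ be $(0,0)$, and let $x=(1,1)$, $y=(1,0)$, $y'=(0,1)$,
$y''=(1,-1)$. The susceptible sites are $x,y,y'$. With probability $1/3$ the
site $x$ flips first and nothing is gained. Otherwise, say $y$ flips. The next
flip is then uniform on $\{y',y'',x\}$.
\begin{itemize}
\item If it is $y'$, both the row and the column are gained.
\item If it is $y''$, the column is gained. The row is gained exactly when $y'$
is then updated before $x$.
\item If it is $x$, the row is lost. The column is gained exactly when $y''$ is
then updated before $y$.
\end{itemize}
Given that $y$ flips first, we therefore gain both lines, only the column, or
nothing with probabilities $1/2$, $1/3$ and $1/6$. Symmetry gives
\eqref{e:zeta}.
\end{proof}

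\subsection{The Ising MDP}

We use the MDP of \cite[Section~2.4]{JSC}. Its states are the robust
configurations. An action flips one spin or does nothing, and the next state
is obtained by applying $\cR$. An \emph{insertion} is a flip from minus to
plus. The reward is $1$ in the absorbing state $\Lambda$ and $0$ elsewhere.
Let $\tau$ be the number of epochs needed to reach $\Lambda$, and let
$v^*_\lambda$ be the optimal value for the discount factor $\lambda\in(0,1)$.
We work with
\[
u(\sigma)=(1-\lambda)v^*_\lambda(\sigma)=\max_\pi\EE^\pi_\sigma\lambda^\tau,
\qquad T(\sigma)=\min_\pi\EE^\pi_\sigma\tau .
\]
For a function $\phi$ on states, put $Q\phi(\sigma,x)=\lambda\EE\phi(\sigma')$,
where $\sigma'$ is the state that follows action $x$. The Bellman equations are
\[
u(\Lambda)=1,\qquad u(\sigma)=\max_xQu(\sigma,x)\quad(\sigma\ne\Lambda).
\]
We call the maximizing actions \emph{optimal}. A stationary deterministic
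policy is optimal if and only if it uses only such actions
\cite[Section~6.2]{Puterman}.

\subsection{Remarks on the value function}

By Lemma~\ref{l:basic}~iii), a line can be added to any component in at most
two epochs on average. Hence $u(\sigma)>0$ and $T(\sigma)\le4N$ for
$\sigma\neq\emptyset$. For each policy, $(1-\EE\lambda^\tau)/(1-\lambda)$
increases to $\EE\tau$ as $\lambda\uparrow1$; compare \cite[Theorem~1]{JSC}.
There are finitely many stationary deterministic policies, so
\begin{equation}\label{e:limit}
T(\sigma)=\lim_{\lambda\uparrow1}\frac{1-u(\sigma)}{1-\lambda}.
\end{equation}
Moreover, one of these policies is optimal along a sequence
$\lambda\uparrow1$, and it attains $T$ in every state.

If $\sigma\subseteq\eta$, any action in $\sigma$ can be answered in $\eta$, by
the same flip or by none, so as to preserve the inclusion. Value iteration and
the coupling then show that $u$ is nondecreasing, and hence that $T$ is
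nonincreasing. Removing a plus spin or doing nothing leads to
$\sigma'\subseteq\sigma$, so that $Qu\le\lambda u(\sigma)$. The same holds for
an insertion at distance greater than $2$. Thus, for
$\sigma\ne\emptyset,\Lambda$, \emph{every optimal action is an insertion within
distance $2$ of $\sigma$}. From now on states are nonempty and actions are
insertions.

The Bellman operator is a monotone contraction, which gives the following
\emph{comparison principle}. Let $\phi$ be defined on a set of states closed
under insertions, with $\phi(\Lambda)=1$. If $Q\phi(\sigma,x)\le\phi(\sigma)$
for all $\sigma$ and $x$, then $u\le\phi$. If every $\sigma\neq\Lambda$ has an
insertion with $Q\phi(\sigma,x)\ge\phi(\sigma)$, then $u\ge\phi$.

\section{Seeds that include a stripe}\label{s:stripe}

\subsection{The auxiliary MDP}

A column is \emph{empty} if it contains no plus site. A \emph{gap} is a
maximal run of $g\ge2$ consecutive empty columns, and its \emph{walls} are the
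columns on either side. The \emph{depth} of a site in a gap is its distance to
the nearer wall. Let $\bar\sigma$ be the complement of the union of the gaps
of $\sigma$. It contains $\sigma$, and it is robust, being either $\Lambda$ or
a union of vertical stripes.

Consider a site in row $j$ at depth $1$ or $2$ in a gap. We call it
\emph{supported} if each wall within distance $2$ of it is plus in rows
$j-1,j,j+1$. There is one exception: when $g=2$, the farther wall is only
required to be plus in row $j$.

Define laws $p_d(g,\cdot)$ by the following table.
\[
\begin{array}{c|c|l|l}
d&g&\text{values of }g'&\text{probabilities }p_d(g,g')\\\hline
1&2&2,\ 0&1/4,\ 3/4\\
1&\ge3&g,\ g-1&1/3,\ 2/3\\
2&3&3,\ 2,\ 0&7/18,\ 31/144,\ 19/48\\
2&\ge4&g,\ g-1,\ g-2&5/9,\ 7/27,\ 5/27
\end{array}
\]
These are the transition probabilities between two stripes
\cite[Lemma~1]{JSC}. The next lemma shows that no surroundings do better, and
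identifies those that do equally well.

\begin{lem}\label{l:kernel}
An insertion in $\bar\sigma$, or at depth at least $3$, changes no gap. An
insertion at a site $x$ of depth $d\le2$ in a gap of width $g$ leaves the other
gaps unchanged, and replaces this one by at most one gap. Let $g'$ be its
width, with $g'=0$ if there is none. If $x$ is supported, then $g'$ has law
$p_d(g,\cdot)$. Otherwise its law is strictly larger in the stochastic order.
\end{lem}

\begin{proof}
Both $\bar\sigma$ and its union with any one gap are robust. So
Lemma~\ref{l:basic}~i) gives the assertions about unchanged gaps. By
Lemma~\ref{l:basic}~ii), the newly occupied columns form runs attached to the
walls. Hence at most one gap remains.

Let the nearer wall be column $0$ and let $x=(d,0)$. For a site $y$, write
$y^\pm=y\pm(0,1)$.

\paragraph{Supported sites of depth 1.}
If $g\ge3$, the susceptible sites are $x,x^+,x^-$. A flip of $x$ restores
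$\sigma$. Either of the other flips makes $x$ permanent. In that case
$g'=g-1$, because the union of $\bar\sigma$ and column $1$ is robust. If $g=2$,
the site $(2,0)$ is susceptible as well, and its flip also makes $x$
permanent. This gives the first two lines of the table.

\paragraph{Supported sites of depth 2.}
Let $g\ge4$ and $z=(1,0)$. The susceptible sites are $x$ and $z$. Suppose that
$z$ flips first. Until the next flip in column $2$, three \emph{relevant} sites
are susceptible. One is $x$. For each sign, there is also $z^\pm$ if it is
minus, and $x^\pm$ otherwise. All other susceptible sites lie in column $1$ or
in $\bar\sigma$, and their flips do not alter this list.

A flip of $x^\pm$ creates a permanent $2\times2$ square and gives $g'=g-2$. Let
$s_i$ be the probability of this outcome when $i$ of the sites $z^\pm$ are
plus. Then
\[
s_2=\tfrac23,\qquad s_1=\tfrac13+\tfrac13s_2=\tfrac59,\qquad
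s_0=\tfrac23s_1=\tfrac{10}{27}.
\]
A flip of $x$ gives $g'=g-1$ if $i\ge1$. If $i=0$, it leaves
$\sigma\cup\{z\}$, which is the case of depth $1$. Thus
$\PP(g'=g-2)=\frac12s_0=\frac5{27}$ and
$\PP(g'=g)=\frac12+\frac12\cdot\frac13\cdot\frac13=\frac59$.

If $g=3$, the susceptible sites are $x$, $z$ and $z'=(3,0)$. With probability
$2/3$ one of the last two flips first, say $z$. Then $z'$ is a fourth relevant
site, and a flip of $z'$ or of $x^\pm$ gives $g'=0$. The recursion becomes
\[
s_2=\tfrac34,\qquad s_1=\tfrac12+\tfrac14s_2=\tfrac{11}{16},\qquad
s_0=\tfrac14+\tfrac12s_1=\tfrac{19}{32}.
\]
Hence $\PP(g'=0)=\frac23s_0=\frac{19}{48}$ and
$\PP(g'=3)=\frac13+\frac23\cdot\frac14\cdot\frac13=\frac7{18}$.

\paragraph{Unsupported sites.}
The site $x$ is supported in $\bar\sigma$. Under the coupling, the width left
by $\sigma\cup\{x\}$ is at least that left by $\bar\sigma\cup\{x\}$. It
suffices to find a finite sequence of updates that returns the first
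configuration to $\sigma$ and gives the second a permanent site in the gap.

Let $d=1$, and suppose that $(0,0)$ or $(0,1)$ is minus. Then the sequence
$x^+,x,x^+$ works. The case of $(0,-1)$ is symmetric. If $g=2$ and $(3,0)$ is
minus, use the sequence $(2,0),x$. If $d=2$, we may assume that the defective
wall is column $0$. Update $z$ and then $x$. The second configuration becomes
$\bar\sigma\cup\{z\}$, and the first is contained in $\sigma\cup\{z\}$. Now
apply the sequence for depth $1$ to $z$.
\end{proof}

We need one more law. Let $\sigma$ consist of a vertical stripe ending in
column $0$ and a droplet of height $2$ beginning in column $4$, in rows $0$
and $1$. Insert at $x=(2,0)$. The sites $x,z,z'$ are equally likely to flip
first. If $z$ does, then $g'=0$ with probability $19/32$ and $g'=3$ with
probability $1/12$, as above. If $z'$ does, the susceptible sites are $x$, $z$
and $(3,1)$. After a flip of $(3,1)$ they are $x$, $z$ and $x^+$. After a flip
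of $x$ they are $z'$ and $(3,1)$. So in this case $g'=0$ with probability
$\frac13+\frac13\cdot\frac23=\frac59$, and $g'=3$ with probability $\frac16$.
Altogether, $g'$ has the law
\begin{equation}\label{e:thinlaw}
\tilde p(3)=\tfrac5{12},\qquad \tilde p(2)=\tfrac{173}{864},\qquad
\tilde p(0)=\tfrac{331}{864}.
\end{equation}

The auxiliary MDP describes a single gap. Its normalized value $f$ solves
\begin{equation}\label{e:onegap}
f(0)=1,\qquad f(g)=\max_d\ \lambda\sum_{g'}p_d(g,g')f(g')\quad(g\ge2),
\end{equation}
where only $d=1$ is allowed for $g=2$. Put $\lambda_c=15/17$ and
\[
\alpha=\frac{2\lambda}{3-\lambda},\quad
\psi(r)=\frac{\lambda(7+5/r)}{27-15\lambda},\quad
r_3=\frac{19+3\lambda}{36-14\lambda},\quad
\tilde r_3=\frac{331+47\lambda}{648-270\lambda},\quad
\theta=\frac{\tilde r_3}{r_3}.
\]
Let $r_4=\alpha$. For $g\ge5$, let $r_g=\alpha$ if $\lambda\ge\lambda_c$, and
$r_g=\psi(r_{g-1})$ otherwise. Define sets of depths by
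\[
D(2)=D(4)=\{1\},\qquad D(3)=\{2\},\qquad
D(g)=\begin{cases}\{1\},&\lambda>\lambda_c,\\ \{1,2\},&\lambda=\lambda_c,\\
\{2\},&\lambda<\lambda_c,\end{cases}\quad g\ge5 .
\]
This is the single-stripe policy of \cite[Theorem~3.1]{JBL}.

\begin{lem}\label{l:onegap}
We have $f(2)=3\lambda/(4-\lambda)$, and $f(g)=r_gf(g-1)$ with
$\alpha\le r_g<1$ for $g\ge3$. The set of maximizers in \eqref{e:onegap} is
$D(g)$. If $p_2(3,\cdot)$ is replaced by $\tilde p$, the maximizers are the
same, and the solution $\tilde f$ equals $f$ on $\{0,2\}$ and $\theta f$
elsewhere. Moreover, $(2+\lambda)/3<\theta<1$.
\end{lem}

\begin{proof}
Solve for the term $g'=g$ in \eqref{e:onegap}. This gives $f(2)$, and it shows
that $f(g)/f(g-1)$ is the larger of two numbers for $g\ge3$. Depth $1$
contributes $\alpha$. Depth $2$ contributes $r_3$ if $g=3$, or $\tilde r_3$
under $\tilde p$. It contributes $\psi(f(g-1)/f(g-2))$ if $g\ge4$. Now
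\begin{equation}\label{e:recip}
\frac1\alpha-1=\frac{3(1-\lambda)}{2\lambda},\qquad
\frac1{\tilde r_3}-1=\frac{317(1-\lambda)}{331+47\lambda},\qquad
\frac1{r_3}-1=\frac{17(1-\lambda)}{19+3\lambda}.
\end{equation}
Thus $\alpha<1/(2-\lambda)<\tilde r_3<r_3<1$, which settles $g=3$. The function
$\psi$ is decreasing, and $\psi(1/(2-\lambda))<\alpha$ is equivalent to
$(1-\lambda)(3+5\lambda)>0$. This settles $g=4$. From there on the ratios are
the same in both problems.

The difference $\psi(\alpha)-\alpha$ has the sign of
$(1-\lambda)(15-17\lambda)$. This settles $g\ge5$ for $\lambda\ge\lambda_c$.
For $\lambda<\lambda_c$, put
$\alpha'=\psi(\alpha)=(5+3\lambda)/(18-10\lambda)\in(\alpha,1)$. Since
$r\psi(r)$ is increasing, $\alpha'\psi(\alpha')>\alpha\alpha'$. So $\psi$ maps
$[\alpha,\alpha']$ into $(\alpha,\alpha']$, and depth $2$ is strictly better
for all $g\ge5$. Finally, by \eqref{e:recip},
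\[
0<1-\theta\le\frac1{\tilde r_3}-\frac1{r_3}
=\frac{(1-\lambda)(396+152\lambda)}{(331+47\lambda)(19+3\lambda)}
<\frac{1-\lambda}3 .\qedhere
\]
\end{proof}

\subsection{The optimal policy}

If $\sigma$ has gaps of widths $g_1,\dots,g_n$, put
$F(\sigma)=\prod_{i=1}^nf(g_i)$. The empty product is $1$.

\begin{thm}\label{t:stripe}
Every nonempty robust $\sigma$ satisfies $u(\sigma)\le F(\sigma)$. Suppose that
$\sigma\neq\Lambda$ has a vertical stripe and no droplet of height $2$. Then,
for every $\lambda\in(0,1)$,
\[
v^*_\lambda(\sigma)=\frac1{1-\lambda}\prod_{i=1}^nf(g_i).
\]
An action is optimal in $\sigma$ if and only if it is an insertion at a
supported site whose depth lies in $D(g)$, where $g$ is the width of its gap.
Furthermore, $T(\sigma)=\sum_it(g_i)$, where $t(2)=\frac43$ and
$t(g)=\frac32g-\frac{79}{33}$ for $g\ge3$.
\end{thm}

\begin{proof}
An insertion in $\bar\sigma$, or at depth at least $3$, has $QF=\lambda F<F$.
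For any other insertion, Lemma~\ref{l:kernel} gives
\[
QF(\sigma,x)=\frac{F(\sigma)}{f(g)}\,\lambda\EE f(g')
\le\frac{F(\sigma)}{f(g)}\,\lambda\sum_{g'}p_d(g,g')f(g')\le F(\sigma).
\]
Hence $u\le F$. Since $f$ is strictly decreasing, the first inequality is an
equality exactly when $x$ is supported. The second is an equality exactly when
$d\in D(g)$.

The states satisfying the hypothesis, together with $\Lambda$, form a set
closed under insertions, by Lemma~\ref{l:basic}~i) and~ii). We show that each
of them other than $\Lambda$ has an insertion with $QF=F$. By robustness, the
two columns to the right of a stripe are empty. So the stripe provides the
left wall of a gap, of width $g$ say. The right wall meets a component of
height at least $3$, and is therefore plus in three consecutive rows. In the
middle one of these rows, the site at distance $d\in D(g)$ from the stripe is
supported.

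The comparison principle now gives $u=F$ on this set. The equality cases above
are therefore the optimal actions. For $T$, use \eqref{e:limit}: the
derivatives of $f(2)$, $r_3$ and $\alpha$ at $\lambda=1$ are $4/3$, $17/22$
and $3/2$.
\end{proof}

\subsection{Droplets of height two}

Let $m(\sigma)$ be the number of gaps of width at least $3$ whose right wall
meets only droplets of height $2$.

\begin{thm}\label{t:thin}
If $\sigma$ is robust and has a vertical stripe, then
$\theta^{m(\sigma)}F(\sigma)\le u(\sigma)\le F(\sigma)$. Suppose in addition
that $\sigma$ consists of one stripe and one droplet of height $2$, with gaps
of widths $i$ and $j$.
\begin{itemize}
\item[i)] If $\min(i,j)=2$, all conclusions of Theorem~\ref{t:stripe} hold.
\item[ii)] If $i,j\ge3$, then $u(\sigma)=\theta f(i)f(j)$ and
$T(\sigma)=t(i)+t(j)+\frac{137}{2079}$. The optimal insertions in a gap of
width $g\ge4$ are those at distance $d\in D(g)$ from the stripe. In a gap of
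width $3$, they are at the two middle sites in the rows of the droplet. There
are no other optimal actions.
\end{itemize}
\end{thm}

\begin{proof}
Put $L=\theta^mF$, and act in the gap to the right of a stripe. Suppose first
that its width $g$ is not $3$, or that it is not counted by $m$. Then there is
a supported site at distance $d\in D(g)$ from the stripe. Insertion there has
$QF=F$ and cannot increase $m$, so $QL\ge L$. In the remaining case, insert in
the middle column, in a row of a droplet that meets the right wall. By
coupling with the configuration made of this droplet and the stripe, $g'$ is
stochastically at most $\tilde p$. The gap contributes $\tilde f(3)$ to $L$
before the step and at least $\tilde f(g')$ after it. The other factors do not
decrease. So $QL\ge L$ by Lemma~\ref{l:onegap}, and therefore $u\ge L$.

In case i), reflect $\sigma$ so that the droplet lies to the right of a gap of
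width $2$. Then $m=0$ and $u=F$. Every insertion with $QF=F$ leads to a state
of the same kind or to a single stripe, and there too $u=F$. So these
insertions are optimal. All others have $Qu\le QF<F$.

Let $\mathcal T$ be the set of states in case ii). There $m=1$, so
$u\ge\theta F$. Put $\phi=\theta F$ on $\mathcal T$ and $\phi=F$ elsewhere. We
show that $Q\phi\le\phi$. Outside $\mathcal T$ this follows from $QF\le F$. Let
$\sigma\in\mathcal T$. If $x\in\bar\sigma$ or $\delta(x,\sigma)>2$, then
$Q\phi\le\lambda F<\theta F$. Otherwise we may assume that $x$ has depth
$d\le2$ in the gap of width $i$.

If $x$ is diagonal to the droplet, Lemmas~\ref{l:basic}~iv)
and~\ref{l:onegap} give
\[
Q\phi\le QF=\lambda\Big(\frac59+\frac4{9r_i}\Big)F
\le\lambda\Big(\frac59+\frac4{9\alpha}\Big)F=\frac{2+\lambda}3F<\theta F .
\]
If $x$ is not diagonal, we claim that $g'\ge3$ implies $\sigma'\in\mathcal T$.
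For $(i,d)\neq(3,2)$, let $A$ be the component within distance $2$ of $x$. Then
$\sigma\cup A_x$ is robust and its droplet has height $2$, so the claim
follows from Lemma~\ref{l:basic}. For $(i,d)=(3,2)$ and $x$ in a row of the
droplet, $g'$ has law $\tilde p$. In any other row, the site between $x$ and
the wall of the droplet is not susceptible. The computation for $g\ge4$ in
Lemma~\ref{l:kernel} then gives probabilities $5/9$, $7/27$, $5/27$ for
$g'=3,2,0$, a law strictly larger than $\tilde p$. In both computations $g'=3$
occurs only on return to $\sigma$. This proves the claim.

The claim and Lemmas~\ref{l:kernel} and~\ref{l:onegap} give
\[
Q\phi(\sigma,x)=\lambda f(j)\,\EE\tilde f(g')\le f(j)\tilde f(i)=\phi(\sigma),
\]
with equality exactly for the listed insertions. Hence $u=\theta F$ on
$\mathcal T$. The listed insertions lead to $\mathcal T$, to case i), or to a
single stripe. Since $u=\phi$ on these states, they are exactly the optimal
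actions. Finally, the derivative of $\theta$ at $\lambda=1$ is
$\frac{317}{378}-\frac{17}{22}=\frac{137}{2079}$.
\end{proof}

\subsection{Discussion of results}

Between two stripes every site of depth at most $2$ is supported, so
Theorem~\ref{t:stripe} contains \cite[Theorem~3]{JSC}. The product form can
already be seen in the values computed there for small gaps.

In the presence of a stripe, a droplet of height three is worth exactly as
much as the full stripe through it. For the stripe--droplet experiment of
\cite{JSC}, with a $3\times3$ droplet and two gaps of width $13$, we obtain
$T=1129/33\approx34.21$. The best candidate simulated there has empirical mean
$35.816$. It always acts at depth $1$, which is not optimal in a gap of
width~$3$.

\section{At most three seeds}\label{s:three}

Without a stripe, rows and columns must both be filled. Let $a(\sigma)$ and
$b(\sigma)$ be the numbers of empty columns and empty rows.

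\subsection{The auxiliary process}

For $g\ge4$, the generating functions of $g-g'$ under $p_1$ and $p_2$ are
\[
G_1(s)=\tfrac13+\tfrac23s,\qquad G_2(s)=\tfrac59+\tfrac7{27}s+\tfrac5{27}s^2 .
\]
Define $\rho\in(0,1)$ by $\lambda\max_dG_d(1/\rho)=1$. We have
$\lambda G_1(1/\alpha)=1$ and $G_2(s)-G_1(s)=(s-1)(5s-6)/27$. Hence
$\rho=\alpha$ when $\alpha\ge5/6$, that is, when $\lambda\ge\lambda_c$.

Start a walk $(a_t,b_t)$ at $(a,b)\in\mathbb N_0^2$, and subtract an
independent copy of $\zeta$ at each step. Let $\nu$ be the first time at which
a coordinate vanishes. Put
\[
w(a,b)=\EE\big[\lambda^\nu\rho^{a_\nu+b_\nu}\big],\qquad
W(a,b)=\lim_{\lambda\uparrow1}\frac{1-w(a,b)}{1-\lambda}
=\EE\big[\nu+\tfrac32(a_\nu+b_\nu)\big].
\]
Thus $w(a,b)=\rho^{a+b}$ if $ab=0$, and
\begin{equation}\label{e:w}
w(a,b)=\lambda\EE\,w(a-\zeta_1,b-\zeta_2)\qquad(a,b\ge1).
\end{equation}
Let $S_b$ be a sum of $b$ independent variables with generating function
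$(1+3s)/(5-s)$. Each has mean $1$ and variance $1/2$.

\begin{lem}\label{l:walk}
The function $w$ is symmetric, and
\begin{equation}\label{e:lip}
\rho\,w(a-1,b)\le w(a,b)\le w(a-1,b)\qquad(a\ge1,\ b\ge0).
\end{equation}
The function $W$ is nondecreasing in each variable, and
\begin{equation}\label{e:W}
W(a,b)=\tfrac98(a+b)+\tfrac38\EE|a-S_b| .
\end{equation}
\end{lem}

\begin{proof}
For $s\ge1$,
\[
\EE s^{\zeta_1+\zeta_2}-G_1(s)=\tfrac19(s-1)(3s-1)\ge0,\qquad
\EE s^{\zeta_1+\zeta_2}-G_2(s)=\tfrac1{27}(s-1)(4s+3)\ge0,
\]
and $\EE s^{\zeta_2}=\frac59+\frac49s\le G_1(s)$. Therefore
$\lambda\EE\rho^{-\zeta_2}\le1\le\lambda\EE\rho^{-\zeta_1-\zeta_2}$. Move the
term $\zeta=(0,0)$ in \eqref{e:w} to the left. Induction on $a+b$ then gives
$\rho^{a+b}\le w(a,b)\le\rho^b$. This proves \eqref{e:lip} for $a=1$, and the
case $b=0$ is immediate. For $a\ge2$ and $b\ge1$, both $w(a,b)$ and $w(a-1,b)$
obey \eqref{e:w}, so a second induction proves \eqref{e:lip}. Monotonicity of
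$W$ follows.

By Wald's identity,
\[
\tfrac89\EE\nu=a+b-\EE(a_\nu+b_\nu),\qquad \EE(a_\nu-b_\nu)=a-b .
\]
Continue the walk forever, and sum the $\zeta_1$ up to and including the $b$th
step with $\zeta_2=1$. Each of the $b$ blocks in this sum has generating
function $\frac{4}{5-s}\cdot\frac{1+3s}4$. So the sum is a copy of $S_b$, and
$a_\nu=(a-S_b)^+$. Consequently
$\EE(a_\nu+b_\nu)=2\EE(a-S_b)^+-(a-b)=\EE|a-S_b|$, which gives \eqref{e:W}.
\end{proof}

The restriction to three seeds comes from the following geometric fact.

\begin{lem}\label{l:geom}
Let $\sigma\ne\emptyset$ be robust with at most three components. If $a=b=0$,
then $\sigma=\Lambda$. If $a,b\ge1$, some site diagonal to a droplet lies in an
empty row and an empty column.
\end{lem}

\begin{proof}
Say that two components \emph{touch horizontally} if their arcs of columns are
at distance at most $1$. Define vertical touching by means of rows. Distinct
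components cannot touch in both senses, because their distance exceeds $2$. If
$a=b=0$, both touching graphs are connected. Two connected graphs on the same
two or three vertices share an edge. So there is only one component, and it is
$\Lambda$.

If $a,b\ge1$, all components are droplets. Consider the set of droplets
adjacent to an empty column and the set of those adjacent to an empty row. Both
are nonempty, and we must show that they intersect. If they do not, one of
them is a singleton. Say the first is $\{A\}$. Then both end columns of every
maximal run of occupied columns meet $A$. So there is just one run, and it is
the arc of columns of $A$. Thus $A$ touches all other droplets horizontally,
and hence none vertically. The rows adjacent to $A$ are then empty, a
contradiction.
\end{proof}

\subsection{The optimal value}

Put $\varepsilon=\lambda/(2-\lambda)$. This is the generating function of the
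waiting time for a success of probability $1/2$.

\begin{thm}\label{t:three}
Let $\sigma\neq\emptyset$ be robust, with $k$ components, $a$ empty columns and
$b$ empty rows. Then
\begin{equation}\label{e:upper}
u(\sigma)\le\rho^{-6k}w(a,b).
\end{equation}
If $k\le3$, then also
\begin{equation}\label{e:lower}
u(\sigma)\ge\varepsilon^{12}w(a,b),
\end{equation}
and
\begin{equation}\label{e:time}
\Big|\,T(\sigma)-\tfrac98(a+b)-\tfrac38\EE|a-S_b|\,\Big|\le27 .
\end{equation}
\end{thm}

\begin{proof}
The derivatives of $\rho$ and $\varepsilon$ at $\lambda=1$ are $3/2$ and $2$.
For $k\le3$, the bounds \eqref{e:upper} and \eqref{e:lower} therefore give
$W-27\le T\le W+24$, by \eqref{e:limit}. This implies \eqref{e:time}.

\paragraph{Proof of \eqref{e:upper}.}
Call a gap \emph{wide} if $g\ge4$. Let $\hat a$ be the sum of $g-3$ over the
wide gaps, and define $\hat b$ in the same way for rows. There are at most $k$
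runs of empty columns, so $0\le a-\hat a\le3k$, and likewise for $b$. By
\eqref{e:lip}, it suffices to prove $Q\phi\le\phi$ for $\phi=w(\hat a,\hat b)$.

By Lemma~\ref{l:kernel}, an insertion at $x$ can change $\hat a$ only if $x$
has depth $d\le2$ in a wide gap of columns. The decrease is then at most
$g-g'$. The same holds for rows. If neither quantity can change, then
$Q\phi=\lambda\phi$. If just one can, Lemma~\ref{l:kernel} and \eqref{e:lip}
give $Q\phi\le\lambda G_d(1/\rho)\phi\le\phi$.

It remains to consider $x$ lying in wide gaps of both kinds. Then
$\hat a,\hat b\ge1$ and $\sigma$ has no stripe. Let $\eta\supseteq\sigma$ be
the complement of all wide gaps of both kinds. It is a grid of droplets
separated by at least four empty rows or columns, so it is robust. If
$\delta(x,\eta)>2$, nothing changes. Otherwise $x$ is diagonal to a droplet $A$
of $\eta$, and $\eta\cup A_x$ is robust with $A_x$ as a component. The coupling
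and Lemma~\ref{l:basic}~iv) give $\sigma'\subseteq\eta\cup A'$. So
$(\hat a,\hat b)$ decreases by at most a copy of $\zeta$, and $Q\phi\le\phi$
follows from \eqref{e:w} and \eqref{e:lip}.

\paragraph{Proof of \eqref{e:lower}.}
We describe a policy in four stages. The number of components never increases,
by Lemma~\ref{l:basic}~ii).

In the first stage, as long as $a,b\ge1$, insert at a site given by
Lemma~\ref{l:geom}. By Lemma~\ref{l:basic}~iv), the pair $(a,b)$ decreases by
at least a copy of $\zeta$. If $\sigma_t$ denotes the state at epoch $t$, then
$\lambda^tw(a(\sigma_t),b(\sigma_t))$ is a bounded submartingale during this
stage. By optional stopping and symmetry, it remains to achieve
$\EE\lambda^\tau\ge\varepsilon^{12}\rho^a$ from a state with $b=0$.

In the second stage, add a row to each droplet of height $2$. By
Lemma~\ref{l:basic}~iii), this needs at most three successes, each of
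probability at least $1/2$ per epoch. It contributes a factor of at least
$\varepsilon^3$.

In the third stage, choose $d$ with $\lambda G_d(1/\rho)=1$. As long as there
is a wide gap, insert at a supported site of depth $d$ in it. Such a site
exists because all heights are now at least $3$. The number of empty columns
falls by at least $g-g'$, so $\lambda^t\rho^{a(\sigma_t)}$ is a bounded
submartingale. Hence the duration $\tau_3$ of this stage satisfies
$\EE\lambda^{\tau_3}\ge\rho^a$, conditionally on the past.

At most nine empty columns now remain. In the fourth stage, occupy them one
after another using Lemma~\ref{l:basic}~iii). This contributes a factor of at
least $\varepsilon^9$. At the end $a=b=0$, and the state is $\Lambda$ by
Lemma~\ref{l:geom}.
\end{proof}

\subsection{Discussion of results}\label{s:disc}

Consider $n$ independent, identically distributed variables with positive
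variance and finite third moment. The mean central limit theorem states that
their standardized sum is within $O(n^{-1/2})$ of a standard normal variable
$Z$ in the $L^1$ (Wasserstein) distance \cite{Goldstein}. For $k\le3$,
\eqref{e:time} therefore becomes
\[
T(\sigma)=\tfrac98(a+b)+\tfrac38\EE\big|a-b+\sqrt{b/2}\,Z\big|+O(1),
\]
with an absolute constant. Taking $a=b=N-6$ gives the formula in the
introduction.

Diagonal insertions are needed to reach this speed. By Lemma~\ref{l:kernel},
any insertion that is not diagonal to a droplet lowers $\hat a+\hat b$ by at
most $2/3$ on average. In the same example, a policy using only such
insertions needs at least $3N-O(1)$ epochs on average.

The bound \eqref{e:time} fails for four seeds, even with an error $o(N)$. Let
$N=4n$ with $n\ge6$, and take the droplets
\begin{gather*}
[0,2n)\times\{3n,3n+1\},\qquad [2n,4n)\times\{n,n+1\},\\
\{n,n+1\}\times[0,2n),\qquad \{3n,3n+1\}\times[2n,4n).
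\end{gather*}
Here $a=b=0$, so $W=0$, but the mutual distances are at least $n-1$. While the
distances are at least $5$ and the sides are at most $N-4$, an insertion adds
at most two lines to a single droplet. Hence $T\ge(n-5)/2$.

\section{Arbitrary seeds}\label{s:general}

\subsection{The auxiliary deterministic problem}

Let $[\eta]$ be the \emph{closure} of $\eta$, obtained by repeatedly adding
sites with at least two plus neighbors. A robust set containing $\eta$ also
contains $[\eta]$. Define the norm
\[
\|(p,q)\|=\tfrac98|p+q|+\tfrac38|p-q| .
\]
For $p,q\ge0$ it equals $\frac32\max(p,q)+\frac34\min(p,q)$, and it is
increasing in both variables.

A \emph{move} is a pair of rectangles $B\subseteq B'$. Its \emph{increment} is
$\dim B'-\dim B$, and its \emph{cost} is the norm of the increment. A
\emph{plan} for $\sigma$ is a sequence of moves $(B_j,B'_j)$, $1\le j\le n$,
such that
\[
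B_j\subseteq\sigma_{j-1}\quad\text{and}\quad\sigma_n=\Lambda,
\qquad\text{where }\sigma_j=[\sigma\cup B'_1\cup\dots\cup B'_j].
\]
Let $\Phi(\sigma)$ be the least total cost of a plan. A single move to
$\Lambda$ shows that $\Phi\le\frac94N$.

Let $\sigma\ne\Lambda$ be robust with $k\ge1$ components. Call a plan
\emph{proper} if each $B_j$ is a component of $\sigma_{j-1}$ and
$\sigma_{j-1}\neq\Lambda$. Then each $\sigma_j$ is robust, because it is closed
and each of its sites has two neighbors in it. Let $K_j$ be the component of
$\sigma_j$ containing $B'_j$. Call move $j$ \emph{regular} if $K_j=B'_j$, if
$K_j$ contains no component of $\sigma_{j-1}$ other than $B_j$, and if
$B_j,B'_j$ are both droplets or both stripes.

Label the components of $\sigma$ by $1,\dots,k$. A regular move passes the
label of $B_j$ to $K_j$. An irregular move gives $K_j$ the next unused label.
The \emph{group} of a label consists of the moves whose $B_j$ carries it.

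\begin{lem}\label{l:group}
A proper plan has at most $2k$ irregular moves and uses at most $3k$ labels.
There is a plan with one move per nonempty group, whose increment is the sum of
the increments in that group. Moreover, $\Phi(\sigma)$ is attained by a plan
with at most $3k$ moves.
\end{lem}

\begin{proof}
When $\sigma_{j-1}\cup B'_j$ is being closed, each added site is adjacent to
$B'_j$ or to a site added earlier. Hence all new sites lie in $K_j$, and $K_j$
is the closure of $B'_j$ together with the old components that $K_j$ contains.

Give weight $2$ to a droplet, $1$ to a stripe and $0$ to $\Lambda$. The total
weight is initially at most $2k$, and regular moves preserve it. An irregular
move either absorbs another component or increases the number of sides of
length $N$. In both cases the total weight falls. This proves the first claim.

Within a group, each move starts from the rectangle at which the previous one
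ended, and only the last can be irregular. Replace each nonempty group by the
move from its first to its last rectangle, and order these moves by label. We
claim that the component first carrying label $\ell$ lies in the closure of
$\sigma$ and the last rectangles of the groups with smaller labels. This is
clear for $\ell\le k$. Otherwise that component is $K_j$ for an irregular move
$j$. Here $B'_j$ is the last rectangle of an earlier group. Every other
absorbed component has a smaller label. It is either the last rectangle of its
group or, if the group is empty, the first carrier of its label. The claim
follows by induction. The final label is carried by $\Lambda$, so the new
sequence is a plan.

Finally, any plan can be made proper without raising its cost. Proceed move by
move. If $B'_j=I'\times J'$ and $B_j$ lies in the current component
$I\times J$, use instead the move from $I\times J$ to
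$(I\cup I')\times(J\cup J')$. Neither coordinate of the increment grows, and
the new configuration contains $\sigma_j$. Stop on reaching $\Lambda$. Grouping
an optimal proper plan and using the triangle inequality proves the last claim.
\end{proof}

\subsection{The optimal hitting time}

\begin{thm}\label{t:general}
Every robust configuration $\sigma$ with $k\ge1$ components satisfies
\[
|T(\sigma)-\Phi(\sigma)|\le18\sqrt{kN}.
\]
\end{thm}

\begin{proof}
Both quantities lie in $[0,4N]$, so we may assume that $k\le N$ and
$\sigma\ne\Lambda$. As $\Phi\le\frac94N$ and $T\le4N$, it suffices to prove
\begin{align}
T&\le\Phi+\sqrt{3k\Phi}+6k,\label{e:TleP}\\
\Phi&\le T+4\sqrt{3kT}+4k.\label{e:PleT}
\end{align}

\paragraph{Proof of \eqref{e:TleP}.}
Consider a move $(B,B')$ with increment $(p,q)$ and cost $c$, and a state
containing $B$. Let $K$ be the current component containing $B$. At most $p$
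columns and $q$ rows of $B'$ miss $K$. If some column of $B'$ misses $K$, then
one such column is adjacent to $K$, and the same holds for rows.

While both columns and rows are missing, insert diagonally to $K$, in a missing
column and a missing row. The numbers of missing lines fall by at least a copy
of $\zeta$. Suppose then, by symmetry, that only columns are missing. If $K$
has height $2$, add a row to it, which takes at most two epochs on average.
Each missing column then takes at most $3/2$ epochs on average, by
Lemma~\ref{l:basic}~iii). Now $W$ is monotone, equals $\frac32(a+b)$ on the
axes, and satisfies $W(a,b)=1+\EE W(a-\zeta_1,b-\zeta_2)$ elsewhere. So the
expected time needed to cover $B'$ is at most
\[
W(p,q)+2\le c+\tfrac38\sqrt{q/2}+2\le c+\sqrt c+2,
\]
where we used \eqref{e:W}.

Carry out in this way an optimal plan with at most $3k$ moves. After $j$ moves
the state contains $\sigma_j$, since it is robust. Summing over the moves and
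applying the Cauchy--Schwarz inequality gives \eqref{e:TleP}.

\paragraph{Proof of \eqref{e:PleT}.}
Fix a stationary policy that attains $T$ and only inserts within distance $2$
of the current state. We use it to build a random proper plan. In a state
$\eta\neq\Lambda$, let $x$ be the prescribed site, and choose a component $A$
with $\delta(x,A)\le2$.

If the move $(A,A_x)$ would be irregular, make this move. If it would be
regular, run the dynamics from $\eta\cup\{x\}$. By Lemma~\ref{l:basic}, this
replaces $A$ by a rectangle $A'\subseteq A_x$. Make the regular move $(A,A')$.
In either case the next state contains $\cR(\eta\cup\{x\})$. Since $T$ is
nonincreasing, its conditional mean falls by at least $1$ at each move. So the
number $n$ of moves satisfies $\EE n\le T(\sigma)$.

Let $\Delta_j$ be the increment of move $j$, and let $\mu_j$ be its conditional
mean given the past. The coordinates of $\Delta_j$ are nonnegative with sum at
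most $2$, so $\|\mu_j\|\le3$. In a regular move the other components do not
affect the dynamics in $A_x$. If $x$ is diagonal, then
$\mu_j=(\frac49,\frac49)$ by Lemma~\ref{l:basic}~iv). Otherwise $x$ has depth
$d$ in a gap, of columns or of rows, of the configuration $A$. This gap has
width at least $d+2$, by regularity. By Lemma~\ref{l:kernel}, one coordinate of
$\mu_j$ is at most $\max(\frac23,\frac{17}{27})=\frac23$, and the other is
zero. Thus $\|\mu_j\|\le1$ for every regular move.

Let $n_\ell$ be the size of group $\ell$, and let $M_\ell$ be the sum of
$\Delta_j-\mu_j$ over this group. By Lemma~\ref{l:group},
\[
\Phi(\sigma)\le\sum_{j\le n}\|\mu_j\|+\sum_{\ell\le3k}\|M_\ell\|
\le n+4k+\sum_{\ell\le3k}\|M_\ell\| .
\]
The past determines whether move $j$ takes place and to which group it belongs.
So $M_\ell$ is a sum of martingale differences, and its Euclidean length
satisfies $\EE|M_\ell|^2\le4\EE n_\ell$. Since $\|\cdot\|\le2|\cdot|$,
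\[
\sum_{\ell\le3k}\EE\|M_\ell\|\le4\sum_{\ell\le3k}\sqrt{\EE n_\ell}
\le4\sqrt{3k\,\EE n}.
\]
Taking expectations in the bound for $\Phi(\sigma)$ proves \eqref{e:PleT}.
\end{proof}

The order $\sqrt N$ of the error cannot be reduced, even for $k=2$. In the
two-droplet example of Section~\ref{s:disc} we have $\Phi\le\frac94N$, whereas
$T=\frac94N+\frac38\sqrt{N/\pi}+O(1)$.

\section{Conclusions}\label{s:conc}

With a vertical stripe and no droplet of height two, the control problem splits
exactly into one-gap problems, whatever the number of seeds. The threshold
$\lambda_c=15/17$ governs each of them. With at most three seeds, the numbers
of empty rows and columns determine the optimal expected time up to a constant.
With more seeds their arrangement matters, and its effect is given by $\Phi$ up
to $18\sqrt{kN}$.

We have not found the exactly optimal actions for two or more droplets without
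a stripe. For general configurations with a stripe and droplets of height two,
Theorem~\ref{t:thin} gives only two-sided bounds on the value. It would also be
of interest to know whether $\Phi$ can be computed in time polynomial in $k$
and~$N$.

\end{document}
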